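\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dn}{\mathcal{D}_n}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Gaussian Simulation of Private Compositions and \\ the Limits of Individual Privacy Accounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition theorems for Gaussian differential privacy (GDP) certify algorithms that are built from many noisy releases. We ask how much of GDP can be reached when these releases are Gaussian mechanisms with arbitrary, adaptively chosen queries. Datasets have at most $n$ records from a finite universe, and computation is unrestricted. We show that every fully adaptive composition with worst-case GDP budget $B$, whose steps are arbitrary $\mu$-GDP mechanisms, can be simulated to total variation error $\eta$ by Gaussian mechanisms with squared budget $O(B^2+(\mu^2+B+1)\log(2n/\eta))$. For large budgets and small steps the loss is thus a constant factor. We then prove that the term $\mu^2\log n$ is necessary, even with the individual GDP filter of \citet{koskela2023}. For every $\mu\ge1$ and large $n$, there is a random dataset with correlated records and entropy of order $\mu^2n^2$ that one $\mu$-GDP mechanism recovers with probability $0.9$. Any composition of Gaussian mechanisms, or of sufficiently small GDP steps of any kind, with individual budget $B$ extracts only a fraction $O(n^{-1/2}\ee^{O(B^2/\mu^2)})$ of this entropy. For error $1/4$ and $1\le\mu\le B$, the optimal squared simulation budget is therefore $\Theta(B^2+\mu^2\log n)$ whenever $B\le\mu^2$ or $B\ge\log n$.
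\end{abstract}

\section{Introduction}

Differentially private algorithms \citep{dwork2006} are usually assembled from simple mechanisms, with an accountant adding up their costs. \citet{rogers2016} introduced privacy filters for the case where the costs are themselves chosen adaptively, and \citet{feldman2021} gave a R\'enyi filter that keeps a separate account for each record. \citet{koskela2023} and \citet{smith2022} proved that Gaussian differential privacy \citep{dong2022} composes without loss under full adaptivity, and the former derived an individual GDP filter. For general trade-off functions the corresponding filter is invalid \citep{regehr2026,tran2026}.

These works ask how accurately a given composition can be accounted for. They leave open how much is lost by building the algorithm as a composition in the first place. For Gaussian steps the individual GDP filter can spend the budget of every record exactly. One might therefore hope that, with the right queries, it can do anything that a GDP mechanism with a comparable parameter can do.

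The closest earlier work concerns one task. \citet{steinke2025} asked whether Gaussian noise on low-sensitivity queries can replace the exponential mechanism in private selection, and \citet{leeman2026} showed that it can, up to a factor $(\log\log|\mathcal{Y}|)^{O(1)}$ in the error for a candidate set $\mathcal{Y}$. We study the question for arbitrary GDP mechanisms and their compositions, and we require the whole output distribution to be reproduced.

\subsection{Our Contributions}

\begin{itemize}
\item We prove a converse to the fully adaptive composition theorem (Theorem~\ref{thm:sim}). A composition of arbitrary $\mu$-GDP steps with worst-case budget $B$ can be simulated with error $\eta$ by Gaussian mechanisms with squared budget $O(B^2+(\mu^2+B+1)\log(2n/\eta))$. The budget is $O(B)$ once $B\ge\log(2n/\eta)$ and $B^2\ge\mu^2\log(2n/\eta)$.

\item We show that individual accounting of Gaussian mechanisms is strictly weaker than GDP at every fixed privacy level $\mu$ (Theorem~\ref{thm:lower}). On a suitable distribution of datasets, it extracts $\Omega(\sqrt n)$ times less information than one $\mu$-GDP mechanism when its budget is $O(\mu)$, and it needs budget $\Omega(\mu\sqrt{\log n})$ to catch up. The same holds for compositions of arbitrary $c\mu$-GDP steps, where $c$ is a small absolute constant.

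\item We trace this loss to the accounting. The mechanism that cannot be matched is itself a composition of Gaussian mechanisms, and its budget is $\mu$ when costs are added separately for each pair of neighbouring datasets.

\item For error $1/4$, large $n$ and $1\le\mu\le B$, we determine the optimal squared simulation budget to be $\Theta(B^2+\mu^2\log n)$ whenever $B\le\mu^2$ or $B\ge\log n$ (Corollary~\ref{cor:tight}).
\end{itemize}

The results are information-theoretic. Our queries are nonlinear and need not be efficiently computable, the lower bound uses an exponentially large universe, and we have not optimised constants.

\section{Background}

\subsection{Gaussian Differential Privacy}

Let $\mathcal{X}$ be a finite universe and let $\Dn$ be the family of its subsets with at most $n$ elements. We write $d(X,X')=|X\triangle X'|$ and call $X,X'$ neighbours if $d(X,X')=1$. The letters $c,C$ denote positive absolute constants. Entropy and mutual information are measured in bits, $\Phi$ is the standard normal distribution function, and $[x]_+=\max\{x,0\}$. All output spaces are standard Borel.

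\begin{defn}[\citealt{dong2022}]
A pair of distributions $(P,Q)$ is $\mu$-GDP if $P(A)\le\Phi(\Phi^{-1}(Q(A))+\mu)$ for every event $A$, and likewise with $P$ and $Q$ exchanged. A mechanism $\M$ is $\mu$-GDP if $(\M(X),\M(X'))$ is $\mu$-GDP for all neighbours $X,X'\in\Dn$.
\end{defn}

The parameters add along a chain of pairs, which is group privacy. A $\mu$-GDP pair is a post-processing of $(\mathcal{N}(\mu,1),\mathcal{N}(0,1))$ \citep{dong2022}. Hence $P$ and $Q$ are mutually absolutely continuous, and
\begin{equation}\label{eq:moment}
\mathbb{E}_P\Big[\frac{\dd P}{\dd Q}\Big]\le\ee^{\mu^2},\qquad
\mathbb{E}_P\Big[\log\frac{\dd P}{\dd Q}\Big]\le\frac{\mu^2}{2}.
\end{equation}
The pair $(\mathcal{N}(y,I),\mathcal{N}(y',I))$ is $\mu$-GDP exactly when $\norm{y-y'}_2\le\mu$. We also use the following union bound. If $\mathbf{e}_j$ is a standard basis vector of $\mathbb{R}^J$, $\alpha>0$ and $Y\sim\mathcal{N}(\alpha\mathbf{e}_j,I)$, then
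\begin{equation}\label{eq:argmax}
\mathbb{P}\big(\arg\max\nolimits_i Y_i\ne j\big)\le J\ee^{-\alpha^2/4}.
\end{equation}

\subsection{Informal Description: Hashes, Scales, Rigidity}

To simulate one mechanism, we make its output a function of the data and of public randomness, using the Poisson representation of \citet{li2018}. Correlated sampling has been applied to private algorithms in this way by \citet{bun2023}. Someone who holds all but $r$ of the records can identify the output from a hash of about $r^2\mu^2+r\log n$ bits, as in the binning argument of \citet{slepian1973}. As in \citet{ghazi2023}, we only take union bounds over deletions, so the size of the universe plays no role. Once the hash is public, the output is stable under $r$ changes. A query based on the distance to the remaining candidate datasets, in the spirit of \citet{dwork2009}, then releases the hash for radius $2r$.

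Each doubling costs about $\mu^2$, so one mechanism costs about $\mu^2\log n$. The main idea of Section~\ref{sec:sim} is that many steps of a composition can pass through the radii together, each one radius behind its predecessor, for the price of one step per round.

For the lower bound we need datasets for which the radii cannot be overlapped in this way. We take the records to be the vertices of a clique in a random multipartite graph. The information shared by two records then cannot be extracted from them, a phenomenon that goes back to \citet{gacs1973} and \citet{muchnik1998}. We prove a rigidity property: partial knowledge of a group of records implies almost complete knowledge of a smaller group. Running the composition backwards in time and applying this property repeatedly gives the logarithm.

\section{Gaussian Simulation of Fully Adaptive Compositions}\label{sec:sim}

\subsection{Notation and Three Kinds of Accounting}

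A \emph{composition} draws $a_0$ independently of the data, and then draws $a_t\sim\M_t(a^{(t-1)},X)$ for a finite number of steps $t=1,2,\ldots$, where $a^{(t-1)}=(a_0,\ldots,a_{t-1})$. Its \emph{transcript} is the sequence of all outputs. For $x\in X$, let $\mu_t(X,x)$ be the GDP parameter of the pair
$$
\big(\M_t(a^{(t-1)},X),\ \M_t(a^{(t-1)},X\setminus\{x\})\big).
$$
Put $\mu_t(x)=\max_{X\ni x}\mu_t(X,x)$ and $\mu_t=\max_x\mu_t(x)$. All three quantities are functions of $a^{(t-1)}$.

\begin{defn}
A composition has
\begin{itemize}
\item \emph{worst-case budget} $B$ if $\sum_t\mu_t^2\le B^2$,
\item \emph{individual budget} $B$ if $\sum_t\mu_t(x)^2\le B^2$ for all $x\in\mathcal{X}$,
\item \emph{per-instance budget} $B$ if $\sum_t\mu_t(X,x)^2\le B^2$ for all $x\in X\in\Dn$,
\end{itemize}
in each case for every transcript.
\end{defn}

Each condition implies the next. The name of the last one follows \citet{wang2019}. The individual GDP filter \citep[Algorithm~1]{koskela2023} withholds a record from any step that would overdraw its account. That step then costs the record nothing, so every algorithm run through this filter has individual budget $B$.

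\begin{thm}[{\citealt[Thm.~11]{koskela2023}; \citealt{smith2022}}]\label{thm:kth}
A composition with worst-case budget $B$ is $B$-GDP.
\end{thm}

Applying the theorem to a domain of two neighbouring datasets shows that a per-instance budget $B$ already suffices.

A step is \emph{Gaussian} if $\M_t(a^{(t-1)},X)=f_t(a^{(t-1)},X)+\mathcal{N}(0,I)$ for some vector-valued query $f_t$. The noise scale is absorbed into $f_t$. A \emph{Gaussian composition} has only Gaussian steps. It \emph{simulates} $\M$ with error $\eta$ if some function of its transcript is within total variation distance $\eta$ of $\M(X)$, for every $X\in\Dn$.

\subsection{Short Lists from Poisson Sampling}

Let $Z\mapsto P_Z$ be a $\mu$-GDP mechanism. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let $Y_1,Y_2,\ldots$ be independent draws from $P_\emptyset$. The \emph{score} of index $i$ at $Z$ is
$$
\sigma_i(Z)=\Gamma_i\Big/\frac{\dd P_Z}{\dd P_\emptyset}(Y_i).
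$$
Let $i(Z)$ be the index with the smallest score. The next lemma is a weak form of the Poisson matching lemma of \citet{li2021}.

\begin{lem}\label{lem:list}
We have $Y_{i(X)}\sim P_X$. If $d(X,Z)\le r$, then $i(X)$ is among the $R$ indices with the smallest scores at $Z$, except with probability $2\ee^{r^2\mu^2/2}/\sqrt R$.
\end{lem}
\begin{proof}
By the mapping theorem, the points $(\sigma_i(X),Y_i)$ form a Poisson process with intensity $\dd\sigma\otimes P_X$. Thus $Y_{i(X)}\sim P_X$, and the smallest score is an independent standard exponential variable. Group privacy and \eqref{eq:moment} give
$$
\mathbb{E}\,\sigma_{i(X)}(Z)=\mathbb{E}_{P_X}[\dd P_X/\dd P_Z]\le\ee^{r^2\mu^2}.
$$
The expected number of scores at $Z$ that are at most $\theta$ equals $\theta$. By Markov's inequality, the failure probability is at most $\ee^{r^2\mu^2}/\theta+\theta/R$. Take $\theta=\ee^{r^2\mu^2/2}\sqrt R$.
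\end{proof}

\subsection{Simulating Many Steps at Once}

\begin{lem}\label{lem:pipeline}
Consider a composition of $T$ steps, each $\mu$-GDP for every history. Let $0<\eta\le1/2$ and $\lambda=\log(16nT/\eta)$. Its transcript can be simulated with error $\eta$ by a Gaussian composition with worst-case budget $B'$, where
$$
B'^2\le C\big((T+\log(2n))\mu^2+T\lambda\big).
$$
\end{lem}
\begin{proof}
For $0\le s\le s_*:=\lceil\log_2(2n)\rceil$, put
$$
r_s=2^s,\qquad \ell_s=r_s^2\mu^2+4r_s\lambda,\qquad R_s=\lceil\ee^{\ell_s}\rceil .
$$

\textbf{Public randomness.} Draw $a_0$. For each step $l\in[T]$, draw an independent Poisson process and a sequence of independent uniform variables. Given any history, the uniform variables generate the draws from $\M_l(a^{(l-1)},\emptyset)$ used in Lemma~\ref{lem:list}. Running that construction step by step assigns to every $X$ indices $i_1(X),\ldots,i_T(X)$. The first $l$ indices determine $a^{(l)}$, and the resulting transcript has exactly the required distribution.

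Also draw independent uniformly random functions $\chi_{l,s}:\mathbb{N}\to[R_s^2]$, and define the \emph{labels} $c_{l,s}(X)=\chi_{l,s}(i_l(X))$.

\textbf{Regular datasets.} For $Z\subseteq X$ with $d(X,Z)\le r_s$, consider the $R_s$ indices with the smallest scores at $Z$ in step $l$, under the history determined by $i_1(X),\ldots,i_{l-1}(X)$. Call $X$ \emph{regular} if, for all such $l,s,Z$, this list contains $i_l(X)$ and no other index with the same value of $\chi_{l,s}$.

Fix $X$. The history before step $l$ is independent of the randomness for step $l$. By Lemma~\ref{lem:list}, one triple $(l,s,Z)$ therefore fails with probability at most $2\ee^{-2r_s\lambda}+1/R_s\le3\ee^{-2r_s\lambda}$. There are at most $(2n)^{r_s}\le\ee^{r_s\lambda}$ choices of $Z$. Hence $X$ is irregular with probability at most $6T\ee^{-\lambda}\le\eta/2$.

Regular datasets have the following property.
\begin{itemize}
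\item[$(*)$] If $X,X'$ are regular, $d(X,X')\le r_s$, and $c_{j,s}(X)=c_{j,s}(X')$ for all $j\le l$, then $i_j(X)=i_j(X')$ for all $j\le l$.
\end{itemize}
Indeed, suppose that the indices agree before step $j$. Then $i_j(X)$ and $i_j(X')$ lie in the same list at $Z=X\cap X'$ and have the same hash value, so they are equal.

\textbf{The queries.} In round $u=1,\ldots,T+s_*$ we estimate all labels $c_{l,s}$ with $l+s=u$. Let $A_u$ be the set of regular datasets whose labels agree with all earlier estimates. This set is public. If it is empty, we use the zero query. Otherwise let $\rho(Z)=d(Z,A_u)$, and let $\pi(Z)$ be a nearest element of $A_u$. The query $f_u(Z)$ has one block for each $s$ with $0\le s\le s_*$ and $u-s\in[T]$, namely
\begin{equation}\label{eq:block}
4\sqrt{\ell_s}\;\psi_s(\rho(Z))\;\mathbf{e}_{c_{u-s,s}(\pi(Z))}\in\mathbb{R}^{R_s^2},
\qquad
\psi_s(\rho)=\min\Big\{1,\Big[2-\frac{16\rho}{r_s}\Big]_+\Big\}.
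\end{equation}
We estimate each label by the position of the largest noisy coordinate in its block.

\textbf{Accuracy.} If the input $X$ lies in $A_u$, then $\rho(X)=0$ and $\pi(X)=X$. By \eqref{eq:argmax}, block $s$ is decoded incorrectly with probability at most $R_s^2\ee^{-4\ell_s}\le\ee^{-r_s\lambda}$. For regular $X$, all estimates are thus correct except with probability $2T\ee^{-\lambda}\le\eta/2$.

Since $r_{s_*}\ge2n$, property $(*)$ shows that all regular datasets with these labels have the same indices. We output the corresponding transcript, or a fixed value if there is no such dataset. With probability at least $1-\eta$ this is the exact sample constructed above.

\textbf{Budget.} Let $Z,Z'$ be neighbours, so that $|\rho(Z)-\rho(Z')|\le1$. Put
$$
b_s=64\sqrt{\ell_s}/r_s=64\sqrt{\mu^2+4\lambda2^{-s}},
$$
which decreases in $s$. The smallest block index in round $u$ is $s_u=[u-T]_+$.

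Suppose that $s\ge2$ and that $\psi_s$ is positive at both $\rho(Z)$ and $\rho(Z')$. Then
$$
d(\pi(Z),\pi(Z'))<r_s/4+1\le r_{s-1}.
$$
The labels $c_{j,s-1}$ with $j\le u-s$ were estimated before round $u$, so they are constant on $A_u$. By $(*)$, block $s$ uses the same basis vector at $Z$ and $Z'$. For every $s\ge2$, the $\ell_1$ change in block $s$ is therefore $4\sqrt{\ell_s}\,|\psi_s(\rho(Z))-\psi_s(\rho(Z'))|$.

The function $4\sqrt{\ell_s}\,\psi_s$ has slope $-b_s$ on $(r_s/16,r_s/8)$ and is constant elsewhere. These intervals are disjoint, so the blocks with $s\ge2$ change by at most $b_{s_u}$ in total. A block with $s\le1$ changes by at most $8\sqrt{\ell_s}=b_sr_s/8$. Thus
\begin{equation}\label{eq:l1}
\norm{f_u(Z)-f_u(Z')}_1\le2b_{s_u}
\end{equation}
for every history. The squared budget is at most
$$
\sum_u4b_{s_u}^2\le2^{14}\big((T+s_*)\mu^2+4(T+1)\lambda\big). \qedhere
$$
\end{proof}

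We can now state the main theorem of this section.

\begin{thm}\label{thm:sim}
Consider a composition on $\Dn$ with worst-case budget $B>0$, such that $\mu_t\le\mu$ for all steps and histories. For $0<\eta\le1/2$, its transcript can be simulated with error $\eta$ by a Gaussian composition with worst-case budget $B'$, where
$$
B'^2\le C\big(B^2+(\mu^2+B+1)\log(2n/\eta)\big).
$$
The queries can be taken to be real-valued.
\end{thm}
\begin{proof}
Let $\theta=\max\{\mu^2,B,B^2/n\}$. Merge consecutive steps into groups, closing a group as soon as its sum of $\mu_t^2$ reaches $\theta$. There are at most $T=\lfloor B^2/\theta\rfloor+1\le\min\{B,n\}+1$ groups, and we pad with empty ones. By Theorem~\ref{thm:kth}, each group is $\sqrt{2\theta}$-GDP given the preceding history. Lemma~\ref{lem:pipeline} gives
$$
B'^2\le C\big(B^2+\theta\log(2n)+(B+1)\log(2n/\eta)\big).
$$
The stated bound follows because $\log(2n)/n\le1$.

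To obtain real-valued queries, pad $f_u$ to a dimension $J$ that is a power of two, and rotate it by the orthogonal Hadamard matrix. By \eqref{eq:l1}, each of the $J$ coordinates has sensitivity at most $2b_{s_u}/\sqrt J$. Releasing them one by one and rotating back gives the same distribution and the same bound on the budget.
\end{proof}

\section{Limits of the Individual GDP Filter}\label{sec:lower}

A $\mu$-GDP mechanism reveals $O(\mu^2n^2)$ bits about a random dataset, as one sees from \eqref{eq:moment} by comparing with the empty dataset \citep[cf.][]{bun2016}. With correlated records this order can be attained. We next give a distribution for which per-instance accounting attains it and individual accounting does not.

\begin{thm}\label{thm:lower}
Let $\mu>0$ and suppose that $\bar n:=n\min\{1,\mu\}\ge C$. There are a finite universe and a random dataset $X$, uniform on a subset of $\Dn$, with $H(X)\ge c\mu^2n^2$ and the following properties.
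\begin{enumerate}
\item[(i)] A Gaussian composition with per-instance budget $\mu$ recovers $X$ with probability at least $0.9$. In particular, a $\mu$-GDP mechanism does so.
\item[(ii)] Let $\tau$ be the transcript of any composition with individual budget $B$ in which every step is either Gaussian or $c\mu$-GDP. Then
$$
I(X;\tau)\le\frac{C\exp(CB^2/\mu^2)}{\sqrt{\bar n}}\,H(X).
$$
\end{enumerate}
\end{thm}

Part (ii) places no bound on the number of steps or on the dimension of the queries. The proof occupies the rest of this section.

\subsection{The Hard Distribution}

Set
$$
m=\lceil\mu^2\rceil,\qquad w=\lceil1100\sqrt m/\mu\rceil,\qquad N=\lfloor n/w\rfloor .
$$
Then $N=\Theta(\bar n)$, $mN^2=\Theta(\mu^2n^2)$ and $w\le2200\sqrt m/\mu$. We may assume that $N$ exceeds any given absolute constant. Let
$$
g=\lceil\log_2N\rceil+20,\qquad L=12mN^32^m,
$$
and let $\Sigma$ be an alphabet of size $2^{m(N-g)}$. Given bipartite graphs $G_{ij}\subseteq\Sigma\times\Sigma$ for $1\le i<j\le N$, let
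$$
V=\{v\in\Sigma^N:(v_i,v_j)\in G_{ij}\text{ for all }i<j\}.
$$
We write $d_H$ for Hamming distance, and $v_S$, $v_{-S}$ for the restrictions of $v$ to $S\subseteq[N]$ and to its complement. The following lemma is proved in Appendix~\ref{sec:graphs}.

\begin{lem}\label{lem:graphs}
The graphs can be chosen so that $V\ne\emptyset$ and the following hold.
\begin{enumerate}
\item[(a)] For all $i<j$ and all $A\subseteq\Sigma$ with $|A|\ge L$, fewer than $L$ symbols $y$ satisfy
$$
|\{a\in A:(a,y)\in G_{ij}\}|>(1+1/N)2^{-m}|A|.
$$
\item[(b)] The set $V^\circ$ of those $v\in V$ with $\sum_{v'\in V\setminus\{v\}}2^{-md_H(v,v')^2/2}\le1/100$ has at least $0.99|V|$ elements.
\item[(c)] All but a fraction $2^{-N}$ of the $v\in V$ satisfy, for every $S\subseteq[N]$,
$$
\log_2|\{v'\in V:v'_{-S}=v_{-S}\}|\ge m(|S|^2/2-g|S|)-3N .
$$
\end{enumerate}
\end{lem}

Parts (b) and (c) imply
\begin{equation}\label{eq:entropy}
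mN^2/4\le\log_2|V|\le mN^2/2 .
\end{equation}
The universe is $\mathcal{X}=[N]\times\Sigma\times[w]$. We draw $v$ uniformly from $V$ and take $X$ to be
$$
X^v=\{(i,v_i,l):i\in[N],\ l\in[w]\}.
$$
Note that $d(X^v,X^{v'})=2w\,d_H(v,v')$. The entropy bound in Theorem~\ref{thm:lower} follows from \eqref{eq:entropy}.

\subsection{Recovery with Per-Instance Accounting}

We again release hashes at increasing radii. This time the sensitivity at a dataset is concentrated on the rounds whose radius is close to its distance from the valid datasets.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $D$ be the shortest-path metric on $V^\circ$ in which a step from $u$ to $u'$ has length $d_H(u,u')^2$. Summing over paths and using Lemma~\ref{lem:graphs}(b) gives
$$
\sum_{u\in V^\circ}2^{-mD(v,u)/2}\le\sum_{j\ge0}100^{-j}\le2 .
$$
A $D$-ball of radius $r$ therefore has at most $2^{mr/2+1}$ points.

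For $0\le s\le\lceil\log_2N\rceil$, draw a public random function $\chi_s:V^\circ\to[J_s]$, where $J_s=2^{m4^s+s+10}$. Call $v\in V^\circ$ \emph{regular} if, for every $s$, no other point within $D$-distance $4^s$ has the same value of $\chi_s$. A given $v\in V^\circ$ is irregular with probability at most $\sum_s2^{-s-9}\le2^{-8}$.

Round $s$ estimates $\chi_s(v)$. Let $A_s$ be the set of regular points that agree with all earlier estimates. Distinct points of $A_s$ have $D$-distance greater than $4^s/4$. For $Z\in\Dn$, define
$$
\rho_u(Z)=\frac{d(Z,X^u)}{w},\quad
\rho(Z)=\min_{u\in V^\circ}\rho_u(Z),\quad
F_v(Z)=\min_{u\in V^\circ}\big(D(v,u)+\rho_u(Z)^2\big).
$$
The query is
$$
f_s(Z)=64\sqrt m\,2^{-s}\sum_{v\in A_s}\big[4^s/8-F_v(Z)\big]_+\,\mathbf{e}_{\chi_s(v)},
$$
and we decode by the largest noisy coordinate. The triangle inequality for $d$ gives
\begin{equation}\label{eq:chain}
D(u,u')\le d_H(u,u')^2\le\tfrac12\big(\rho_u(Z)^2+\rho_{u'}(Z)^2\big).
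\end{equation}
Hence $D(v,v')\le F_v(Z)+F_{v'}(Z)$, and the sum defining $f_s(Z)$ has at most one nonzero term.

If $v\in A_s$, then $f_s(X^v)=8\sqrt m\,2^s\mathbf{e}_{\chi_s(v)}$. By \eqref{eq:argmax}, round $s$ fails with probability at most $J_s\exp(-16m4^s)\le2^{-s-10}$. The $D$-diameter is at most $N^2$, so the last hash identifies a regular $v$. The total failure probability is at most $0.01+2^{-8}+2^{-9}<0.1$.

It remains to bound the budget. Let $u$ attain the minimum in $F_v(Z)$, and let $u'$ attain $\rho(Z)$. Comparing the two choices and using \eqref{eq:chain} gives
$$
\rho_u(Z)^2\le\tfrac12\big(\rho_u(Z)^2+\rho(Z)^2\big)+\rho(Z)^2,
$$
so $\rho_u(Z)\le2\rho(Z)$. Now fix neighbours $Z,Z'$ and put $z=4\max\{\rho(Z),\rho(Z')\}+1$. Each $\rho_u$ changes by at most $1/w$ between $Z$ and $Z'$. Therefore $|F_v(Z)-F_v(Z')|\le z/w$, and
$$
\norm{f_s(Z)-f_s(Z')}_2\le128\sqrt m\,2^{-s}z/w .
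$$
Since $F_v\ge\rho^2$, both query values vanish unless $\min\{\rho(Z),\rho(Z')\}<2^s/\sqrt8$. In that case $z\le7\cdot2^s$. Summing the geometric series over these $s$ gives, for every transcript,
$$
\sum_s\norm{f_s(Z)-f_s(Z')}_2^2\le128^2\cdot49\cdot\frac43\cdot\frac m{w^2}\le\frac{1100^2\,m}{w^2}\le\mu^2 . \qedhere
$$
\end{proof}

\subsection{Rigidity}

Let $\nu$ be a distribution that is positive on $V$. For $v\in V$ and $S\subseteq[N]$, write
$$
h(S)=-\log_2\nu(v_S\mid v_{-S}).
$$
For uniform $\nu$ and large $S$, this is typically about $m|S|^2/2$. The next lemma shows that if $h(R)$ falls short of this value, then some subset of $R$ is almost determined by the other coordinates.

\begin{lem}\label{lem:rigid}
For every such $\nu$ there are sets $W_S\subseteq V$, indexed by the nonempty $S\subseteq[N]$, with two properties.
\begin{enumerate}
\item[(1)] At most $4^N(NL)^{|S|}$ elements of $W_S$ share any given value of $v_{-S}$.
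\item[(2)] Let $v\in V$, let $R\subseteq[N]$ have size $K\ge1$, and let $k\ge1$ be an integer with $h(R)\le m(K^2/2-3kK)$. Then there is $S^*\subseteq R$ of size $k$ such that $v\in W_S$ for every nonempty $S\subseteq S^*$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $S_0\subseteq R\subseteq[N]$ with $|S_0|=k$ and $|R|=K$. Number the positions of $R$ as $1,\ldots,K$ in increasing order, and write $v_{<i}$ for the coordinates in $R$ before position $i$. For $v\in V$ and $i\in S_0$, let
$$
A_{i,i}=\{a\in\Sigma:\nu(v_i=a\mid v_{<i},v_{-R})\ge2^{-m(K-i-2k)}\}.
$$
This set has at most $2^{m(K-i-2k)}$ elements. For $j=i+1,\ldots,K$, put
$$
A_{i,j}=\begin{cases}A_{i,j-1},&j\in S_0,\\
\{a\in A_{i,j-1}:(a,v_j)\in G_{ij}\},&j\notin S_0.\end{cases}
$$
Call $j\in R\setminus S_0$ \emph{exceptional} if, for some $i\in S_0$ with $i<j$,
$$
|A_{i,j-1}|\ge L\quad\text{and}\quad|A_{i,j}|>(1+1/N)2^{-m}|A_{i,j-1}| .
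$$
Put $v$ into $W_S$ if, for some pair $(R,S_0)$, one of the following holds:
\begin{itemize}
\item all positions of $S$ are exceptional;
\item $S\subseteq S_0$, and $v_i\in A_{i,K}$ and $|A_{i,K}|\le L$ for all $i\in S$.
\end{itemize}

To prove (1), fix $v_{-S}$ and one of the at most $4^N$ pairs $(R,S_0)$. Only one of the two cases can apply to this pair. Choose the coordinates in $S$ in increasing order. In the first case, the sets $A_{i,j-1}$ are determined before $v_j$ is chosen, and Lemma~\ref{lem:graphs}(a) leaves at most $kL$ values for $v_j$. In the second case, $A_{i,K}$ does not depend on $v_i$ or on later coordinates in $S_0$, so there are at most $L$ values for $v_i$.

To prove (2), write $h(R)=\sum_{i=1}^Kh_i$, where $h_i=-\log_2\nu(v_i\mid v_{<i},v_{-R})\ge0$. At least $k$ positions satisfy $h_i\le m(K-i-2k)$, since otherwise
$$
h(R)\ge m\big(K(K-1)/2-2kK-(k-1)K\big)>m(K^2/2-3kK).
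$$
Let $S_0$ consist of $k$ such positions. For $i\in S_0$ we have $v_i\in A_{i,i}$, and hence $v_i\in A_{i,K}$ because $v\in V$.

If there are at least $k$ exceptional positions, let $S^*$ be any $k$ of them. Otherwise each $i\in S_0$ is followed by at least $K-i-2k$ positions that are neither exceptional nor in $S_0$. At each of these, the current set is either already smaller than $L$ or shrinks by the factor $(1+1/N)2^{-m}$. Thus $|A_{i,K}|\le\max\{L,(1+1/N)^N\}=L$, and we can take $S^*=S_0$.
\end{proof}

\subsection{Analysis of Individually Accounted Compositions}

Fix a composition as in Theorem~\ref{thm:lower}(ii). A Gaussian step with query $f$ can be replaced by $J$ steps with query $f/\sqrt J$, whose outputs are summed and divided by $\sqrt J$. This preserves the individual budget and cannot decrease $I(X;\tau)$. We may therefore assume that all steps are $c\mu$-GDP.

For $(i,a)\in[N]\times\Sigma$, put $\kappa_t(i,a)=\sum_{l\in[w]}\mu_t((i,a,l))$. Let
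$$
U=w^2B^2,\qquad b=\sqrt m/16 .
$$
Then $\sum_t\kappa_t(i,a)^2\le U$ and, if $c\le10^{-5}$, also $\kappa_t(i,a)^2\le b^2/2$. We have $U/m\le2200^2B^2/\mu^2$. We may assume $U\le mN$, since otherwise the claimed bound is trivial.

\textbf{Epochs.} Divide the steps into epochs. An epoch ends as soon as some pair $(i,a)$ has accumulated $\sum_t\kappa_t(i,a)^2\ge b^2/2$ within it. The ends of the epochs are stopping times for the transcript, and there are at most $2N|\Sigma|U/b^2+1$ epochs. After padding with empty epochs, their number is a fixed $E$ with $E+1\le2^{2mN}$.

Define the \emph{cost profile} $p_i\in[0,b]^E$ of position $i$ by
$$
p_i(s)=\Big(\sum_{t\text{ in epoch }s}\kappa_t(i,v_i)^2\Big)^{1/2}.
$$
It satisfies $\norm{p_i}_2^2\le U$. For a set $J$ of epochs, $\norm{\cdot}_J$ denotes the Euclidean norm of the restriction to $J$. Let $\nu_s$ be the posterior distribution of $v$ after epoch $s$, which is almost surely positive on $V$. Write $h_s(S)=-\log_2\nu_s(v_S\mid v_{-S})$.

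\begin{lem}\label{lem:event}
With probability at least $1-2^{1-N}$, the true $v$ satisfies the inequalities of Lemma~\ref{lem:graphs}(c), and the following hold for all nonempty $S$ and all $0\le s\le s'\le E$:
\begin{align}
&v\in W_S(\nu_s)\ \Longrightarrow\ h_s(S)\le|S|\log_2(NL)+10mN,\label{eq:static}\\
&h_s(S)\le h_{s'}(S)+\frac32\Big\Vert\sum_{i\in S}p_i\Big\Vert_{(s,s']}^2+16mN.\label{eq:dynamic}
\end{align}
\end{lem}
\begin{proof}
Fix $S,s,s'$, and condition on $v_{-S}$ and on the transcript through epoch $s$. Then $v_S$ has distribution $\nu_s(\cdot\mid v_{-S})$. By Lemma~\ref{lem:rigid}(1), the values that violate \eqref{eq:static} have total probability at most $2^{-8mN}$.

Let $P_v$ be the conditional law of the outputs in epochs $s+1,\ldots,s'$ on input $X^v$. Let $\bar P$ be its mixture under $\nu_s(\cdot\mid v_{-S})$. Let $Q$ be the corresponding law when all records with positions in $S$ are deleted, so that $Q$ does not depend on $v_S$. Bayes' rule gives
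$$
2^{h_s(S)-h_{s'}(S)}=\frac{\dd P_v}{\dd\bar P}=\frac{\dd P_v}{\dd Q}\cdot\frac{\dd Q}{\dd\bar P}.
$$
The outputs have conditional law $\bar P$. By Markov's inequality, the second factor exceeds $2^{8mN}$ with probability at most $2^{-8mN}$.

By group privacy, step $t$ under $P_v$ and under $Q$ forms a $\beta_t$-GDP pair, where $\beta_t=\sum_{i\in S}\kappa_t(i,v_i)$. By \eqref{eq:moment}, the running likelihood ratio multiplied by $\exp(-\sum_t\beta_t^2)$ is a nonnegative supermartingale under $P_v$. Hence
$$
\frac{\dd P_v}{\dd Q}\le2^{8mN}\exp\Big(\sum_t\beta_t^2\Big)
$$
except with probability $2^{-8mN}$. The triangle inequality within each epoch gives $\sum_t\beta_t^2\le\norm{\sum_{i\in S}p_i}_{(s,s']}^2$. As $\log_2\ee<3/2$, this proves \eqref{eq:dynamic}.

A union bound over $S,s,s'$ costs at most $3\cdot2^N(E+1)^22^{-8mN}\le2^{-N}$. Lemma~\ref{lem:graphs}(c) contributes another $2^{-N}$.
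\end{proof}

We now fix an outcome in the event of Lemma~\ref{lem:event} and argue deterministically. Let $k_0=\lceil20\sqrt N\rceil$. Call $S$ \emph{exposed} at epoch $s$ if
$$
h_s(S')\le m|S'|^2/16\qquad\text{for every }S'\subseteq S\text{ with }|S'|\ge k_0 .
$$
Subsets of exposed sets are exposed. For large $N$ we have three further properties.
\begin{itemize}
\item[(P1)] \emph{No set of size at least $k_0$ is exposed at epoch $0$.} This follows from Lemma~\ref{lem:graphs}(c), because $\nu_0$ is uniform.

\item[(P2)] \emph{If $|R|=K\ge1$ and $h_s(R)\le m(K^2/2-3kK)$ for an integer $k\ge1$, then some $k$-subset of $R$ is exposed at epoch $s$.} This follows from Lemma~\ref{lem:rigid}(2) and \eqref{eq:static}. Indeed, for $|S|\ge k_0$, each term on the right of \eqref{eq:static} is at most $m|S|^2/40$.

\item[(P3)] \emph{Let $S$ be exposed at epoch $s'$, with $K=|S|\ge12k_0$, and let $\bar p=K^{-1}\sum_{i\in S}p_i$. If $\norm{\bar p}_{(s,s']}\le4b$, then a subset of $S$ of size at least $K/13$ is exposed at epoch $s$.} Indeed, \eqref{eq:dynamic} gives
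$$
h_s(S)\le mK^2/16+3mK^2/32+16mN\le mK^2/4,
$$
and (P2) applies with $k=\lfloor K/12\rfloor$.
\end{itemize}

If all records spent their budgets at the same rate, we could reach epoch $0$ with $O(U/m+1)$ applications of (P3). An individual filter lets them spend at unrelated times. We handle this with an energy increment argument, of the kind used for weak regularity lemmas \citep{frieze1999}.

\begin{lem}\label{lem:descent}
Every exposed set has fewer than $12k_0\exp(12U/b^2)$ elements.
\end{lem}
\begin{proof}
We maintain a set $S$ exposed at an epoch $s$, together with a reference profile $q\in[0,b]^E$. Define
$$
\Psi=\max_{i\in S}\big(\norm{p_i}_{(0,s]}^2+\norm{p_i-q}_{(0,s]}^2\big).
$$
We start from the given set and $q=0$, so that $\Psi\le2U$. While $|S|\ge12k_0$, we update as follows.

By (P1), $s>0$. Let $s_-$ be the largest integer in $[0,s)$ with $\norm q_{(s_-,s]}\ge b$, or let $s_-=0$ if there is none. Put $J=(s_-,s]$, so that $\norm q_J\le\sqrt2\,b$. Let $\bar p$ be the average of the $p_i$ over $S$.

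\emph{Case 1: $\norm{\bar p-q}_J\le2b$.} Then $\norm{\bar p}_J\le4b$. Replace $S$ by the subset given by (P3), and replace $s$ by $s_-$. That subset has at least $k_0$ elements, so (P1) forces $s_->0$ and hence $\norm q_J\ge b$. For every $i$ we have
$$
\norm{p_i}_J^2+\norm{p_i-q}_J^2\ge\norm q_J^2/2\ge b^2/2 .
$$
Thus $\Psi$ drops by at least $b^2/2$, while $\log|S|$ drops by at most $\log13<3$.

\emph{Case 2: $\norm{\bar p-q}_J>2b$.} Choose a unit vector $z$ supported on $J$ with $\langle\bar p-q,z\rangle>2b$. There is $a\ge b$ such that at least a fraction $b^2/a^2$ of the $i\in S$ satisfy $\langle p_i-q,z\rangle\ge a$. Otherwise the average of these inner products would be at most $b+\int_b^\infty b^2a^{-2}\,\dd a=2b$.

Restrict $S$ to those $i$. Replace $q$ by the projection of $q+az$ onto $[0,b]^E$. For each remaining $i$,
$$
\norm{p_i-q-az}_{(0,s]}^2\le\norm{p_i-q}_{(0,s]}^2-a^2,
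$$
and the projection can only move each coordinate closer to $p_i$. Thus $\Psi$ drops by at least $a^2$, while $\log|S|$ drops by at most $\log(a^2/b^2)\le a^2/b^2$.

In both cases $\log|S|-6\Psi/b^2$ does not decrease, and $\Psi$ drops by at least $b^2/2$. Since $\Psi\ge0$, the process stops, and then $|S|<12k_0$. Comparing the first and last values of $\log|S|-6\Psi/b^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $k=\lceil12k_0\exp(12U/b^2)\rceil$. On the event of Lemma~\ref{lem:event}, no set of size $k$ is exposed, by Lemma~\ref{lem:descent}. Property (P2) with $R=[N]$ then gives $h_E([N])\ge m(N^2/2-3kN)$. Since $h_E([N])$ is always nonnegative,
$$
H(v\mid\tau)=\mathbb{E}\,h_E([N])\ge m(N^2/2-3kN)-2^{-N}mN^2 .
$$
With \eqref{eq:entropy}, this yields
$$
I(X;\tau)\le3mkN+2^{-N}mN^2\le CN^{-1/2}\exp(12U/b^2)\,H(X).
$$
Finally, $N=\Theta(\bar n)$ and $U/b^2=O(B^2/\mu^2)$.
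\end{proof}

\section{Tight Bounds for Gaussian Simulation}

Consider all compositions, over all finite universes, with at most $n$ records, worst-case budget $B$ and $\mu$-GDP steps. Let $B_*(n,B,\mu)$ be the infimum of the budgets with which each of them can be simulated with error $1/4$ by a Gaussian composition.

\begin{cor}\label{cor:tight}
Let $n\ge C$ and $1\le\mu\le B$. Suppose that $B\le\mu^2$ or $B\ge\log n$. Then
$$
B_*(n,B,\mu)^2=\Theta(B^2+\mu^2\log n),
$$
whether the simulator uses worst-case or individual accounting.
\end{cor}
\begin{proof}
Under either condition, $(B+1)\log n=O(B^2+\mu^2\log n)$. Theorem~\ref{thm:sim} therefore gives the upper bound with worst-case accounting. For the lower bound, suppose that individual budget $B'$ always suffices.

Regard the mechanism of Theorem~\ref{thm:lower}(i) as a single $\mu$-GDP step. Its simulator recovers $X$ with probability at least $0.65$, so Fano's inequality gives $I(X;\tau)\ge0.65H(X)-1$. Theorem~\ref{thm:lower}(ii) then gives $B'^2\ge c\mu^2\log n$. This completes the proof if $B<5$.

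If $B\ge5$, take a universe of size $\lceil\ee^{B^2/8}\rceil$ and a uniformly random dataset with one record. Release $B$ times its indicator vector with standard Gaussian noise, split into $\mu$-GDP steps. By \eqref{eq:argmax}, this recovers the record with probability at least $0.9$, so the simulator does so with probability at least $0.65$. The simulator is $B'$-GDP. Comparing it with its output on $\emptyset$, and using \eqref{eq:moment} and Fano's inequality, gives $B'^2/2\ge0.65B^2/8-\log2\ge B^2/20$.
\end{proof}

Taking $B=\mu$ shows that, for every $\mu\ge1$, implementing an arbitrary $\mu$-GDP mechanism with Gaussian steps costs a factor $\Theta(\sqrt{\log n})$ in the worst case. Theorem~\ref{thm:lower} also shows that GDP mechanisms cannot in general be divided into a bounded number of much more private ones. An adaptive composition of $c\mu$-GDP steps that simulates our example with error $1/4$ needs $\Omega(\log\bar n)$ steps.

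\section{Conclusions}

At large budgets, Gaussian mechanisms can reproduce any worst-case-accounted composition of small GDP steps with a constant-factor loss. A step with parameter $\mu$ can add order $\mu^2\log n$ to the squared budget, and individual filtering does not remove this cost. At a fixed privacy level, the same obstruction gives a polynomial gap in the information that can be extracted.

Two questions remain open. We do not know whether the term $B\log n$ in Theorem~\ref{thm:sim} is needed when $\mu^2<B<\log n$. Also, per-instance accounting removes the logarithm for our example, but we do not know whether it does so for every $\mu$-GDP mechanism with $\mu\ge1$.

\begin{thebibliography}{99}

\bibitem[Achlioptas and Coja-Oghlan(2008)]{achlioptas2008}
Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In \emph{FOCS}.

\bibitem[Bun et~al.(2023)]{bun2023}
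Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}.

\bibitem[Bun and Steinke(2016)]{bun2016}
Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}.

\bibitem[Dong et~al.(2022)]{dong2022}
Dong, J., Roth, A., and Su, W.~J. (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society Series B}, 84(1):3--37.

\bibitem[Dwork and Lei(2009)]{dwork2009}
Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In \emph{STOC}.

\bibitem[Dwork et~al.(2006)]{dwork2006}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{TCC}.

\bibitem[Feldman and Zrnic(2021)]{feldman2021}
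Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}.

\bibitem[Frieze and Kannan(1999)]{frieze1999}
Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2):175--220.

\bibitem[G\'acs and K\"orner(1973)]{gacs1973}
G\'acs, P. and K\"orner, J. (1973). Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2(2).

\bibitem[Ghazi et~al.(2023)]{ghazi2023}
Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. (2023). User-level differential privacy with few examples per user. In \emph{NeurIPS}.

\bibitem[Koskela et~al.(2023)]{koskela2023}
Koskela, A., Tobaben, M., and Honkela, A. (2023). Individual privacy accounting with Gaussian differential privacy. In \emph{ICLR}. arXiv:2209.15596.

\bibitem[Leeman and Manurangsi(2026)]{leeman2026}
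Leeman, E. and Manurangsi, P. (2026). Nearly-optimal private selection via Gaussian mechanism. In \emph{FORC}, LIPIcs 368, pages 4:1--4:13.

\bibitem[Li and Anantharam(2021)]{li2021}
Li, C.~T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 67(5).

\bibitem[Li and El~Gamal(2018)]{li2018}
Li, C.~T. and El~Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11).

\bibitem[Muchnik(1998)]{muchnik1998}
Muchnik, A.~A. (1998). On common information. \emph{Theoretical Computer Science}, 207(2).

\bibitem[Regehr et~al.(2026)]{regehr2026}
Regehr, M., Hu, B., Leeman, E., Manurangsi, P., Tholoniat, P., and L\'ecuyer, M. (2026). Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815.

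\bibitem[Rogers et~al.(2016)]{rogers2016}
Rogers, R., Roth, A., Ullman, J., and Vadhan, S. (2016). Privacy odometers and filters: Pay-as-you-go composition. In \emph{NeurIPS}.

\bibitem[Slepian and Wolf(1973)]{slepian1973}
Slepian, D. and Wolf, J.~K. (1973). Noiseless coding of correlated information sources. \emph{IEEE Transactions on Information Theory}, 19(4):471--480.

\bibitem[Smith and Thakurta(2022)]{smith2022}
Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

\bibitem[Steinke(2025)]{steinke2025}
Steinke, T. (2025). Open problem: Selection via low-sensitivity queries. \url{https://differentialprivacy.org/open-problem-selection/}.

\bibitem[Tran et~al.(2026)]{tran2026}
Tran, L., Koskela, A., R\"ais\"a, O., and Honkela, A. (2026). $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756.

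\bibitem[Wang(2019)]{wang2019}
Wang, Y.-X. (2019). Per-instance differential privacy. \emph{Journal of Privacy and Confidentiality}, 9(1).

\end{thebibliography}

\appendix

\section{Existence of the Graphs}\label{sec:graphs}

\begin{proof}[Proof of Lemma~\ref{lem:graphs}]
We use the standard planting method for random constraint problems \citep[see][]{achlioptas2008}. Under $\mathbb{P}_0$, every edge of every $G_{ij}$ is present independently with probability $p=2^{-m}$. Under the planted law $\mathbb{P}$, we also draw $v$ uniformly from $\Sigma^N$ and add all the edges $(v_i,v_j)$. Then
\begin{equation}\label{eq:planted}
\mathbb{P}(G,v)=\frac{\mathbb{P}_0(G)\,\mathbf{1}\{v\in V(G)\}}{|\Sigma|^N\,p^{\binom N2}} .
\end{equation}
In particular $V(G)$ is nonempty, and $v$ is uniform on $V(G)$ given $G$. We show that each property fails with probability less than $1/10$ under $\mathbb{P}$.

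(a) If the property fails for a set $A$ of size $a\ge L$, then some set of $L$ symbols is joined to $A$ by more than $(1+1/N)paL$ edges. For two fixed sets, the Chernoff bound gives $\mathbb{P}_0$-probability at most
$$
\exp\big(-paL/(3N^2)\big)=\exp(-4mNa).
$$
There are at most $|\Sigma|^{2a}\le\exp(2mNa)$ choices of the two sets. Summing over $a\ge L$ and over $i<j$ gives at most $2N^2\exp(-2mNL)$. By \eqref{eq:planted}, planting increases the probability of any set of graphs by a factor of at most $p^{-\binom N2}\le\exp(mN^2)$. The product is less than $1/10$.

(b) Exactly $r(N-r)+\binom r2$ pairs of positions meet a given set of $r$ positions. Put
$$
F_r=|\Sigma|^r\,p^{r(N-r)+\binom r2}=2^{m(r(r+1)/2-gr)} .
$$
If $v'$ differs from $v$ exactly on that set, then none of its edges on these pairs was planted. Therefore
$$
\mathbb{E}\sum_{v'\in V\setminus\{v\}}2^{-md_H(v,v')^2/2}
\le\sum_{r\ge1}N^rF_r2^{-mr^2/2}
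=\sum_{r\ge1}\big(N2^{-m(g-1/2)}\big)^r\le2^{-19}.
$$
Markov's inequality gives $\mathbb{P}(v\notin V^\circ)\le100\cdot2^{-19}$. A second application shows that $|V^\circ|<0.99|V|$ has probability at most $10^4\cdot2^{-19}<1/10$.

(c) Fix $S$ with $|S|=r$. For $u\in\Sigma^{[N]\setminus S}$, let $F(u)$ be the number of elements of $V$ that extend $u$. It is zero unless all edges among the coordinates of $u$ are present, which has $\mathbb{P}_0$-probability $p^{\binom{N-r}2}$. By \eqref{eq:planted},
$$
\mathbb{P}\big(F(v_{-S})<2^{-3N}F_r\big)
\le\frac{|\Sigma|^{N-r}\,p^{\binom{N-r}2}\,2^{-3N}F_r}{|\Sigma|^N\,p^{\binom N2}}=2^{-3N}.
$$
By a union bound over $S$, the planted $v$ violates one of the inequalities in (c) with probability at most $2^{-2N}$. By Markov's inequality, the fraction of violating elements of $V$ exceeds $2^{-N}$ with probability at most $2^{-N}<1/10$.
\end{proof}

\end{document}
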